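\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Beo}{\mathcal{B}_{\rm eo}}
\newcommand{\trel}{\tau_{\rm rel}}
\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spatial Mixing and Systematic Scans with Repeated Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nearest-neighbor spin systems on an $n$-vertex cube of $\Z^d$, and Markov chains that repeat a fixed \emph{sweep}: a sequence of heat-bath updates, of sites or of arbitrary blocks, that covers each vertex at least once and at most $k$ times. Under strong spatial mixing (SSM), a single-site scan is known to converge quickly in every order. We ask whether repetitions are equally harmless, and we determine their worst-case cost up to logarithmic factors. First, the relaxation time of any sweep is $O(k)$ times that of the even/odd block dynamics, whatever the number and geometry of the blocks. Under SSM and the usual irreducibility assumptions it is therefore $O(k)$. Second, for every $d\ge2$ we construct a translation-invariant system with finitely many spins and SSM in which every ordinary scan mixes in $O(\log n)$ sweeps, but inserting extra single-site updates raises both the relaxation time and the mixing time to $k/\mathrm{polylog}(k)$ sweeps, for any $k\le\exp(cn^{1/d})$. Thus extra updates can delay mixing by a factor exponential in the side of the cube. The example is permissive. It has hard constraints, and its edge potential depends on the direction of the edge.
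\end{abstract}

\section{Introduction}

A \emph{spin system} on a cube $V\subset\Z^d$ with $n$ vertices is a probability distribution $\mu$ on assignments of spins to $V$, specified by interactions between adjacent vertices. It has \emph{strong spatial mixing (SSM)} if the effect of changing one boundary spin decays exponentially with distance, uniformly over cubes and boundary conditions. The basic step in sampling from $\mu$ is the \emph{heat-bath update}, which resamples a vertex or a block of vertices from its conditional distribution. Precise definitions appear in Section~\ref{sec:background}.

A series of results shows that, under SSM, it matters little how these updates are organized. Blanca, Caputo, Sinclair and Vigoda \cite{BCSV} proved that the \emph{geometry} of the blocks is irrelevant: updating a random one of $r$ blocks that cover $V$ has relaxation time $O(r)$. Caputo and Parisi \cite{CP} extended this to relative entropy. For the \emph{systematic scan}, which updates every vertex once in a fixed order, \cite{BCSV} treated the even/odd order in general systems and all orders in monotone ones; see also \cite{BZ}. Blanca and Rafid \cite{BR} recently showed that the \emph{order} is irrelevant in general. Under standard assumptions, every scan has relaxation time $O(1)$ and mixing time $O(\log n)$.

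This paper concerns a third feature of a schedule, its \emph{repetitions}. A \emph{sweep} is any sequence of blocks $A_1,\dots,A_r$ whose union is $V$, and one step of the associated chain updates these blocks in order. Its \emph{multiplicity} is the largest number of indices $i$ for which $A_i$ contains a given vertex. Repetitions arise whenever blocks overlap or some region is revisited. We measure time in sweeps, so extra updates are not charged for. No update can increase the distance to equilibrium at the moment it is made. Does SSM then imply that \emph{every} sweep has relaxation time $O(1)$?

Our first result shows that multiplicity is the only possible obstruction. Let $\lambda(\Beo)$ be the spectral gap of the chain that updates either all even or all odd vertices, with probability $1/2$ each.

\begin{thm}\label{thm:upper}
For any nearest-neighbor spin system on a cube of $\Z^d$, every sweep of multiplicity at most $k$ has relaxation time at most $13dk/\lambda(\Beo)$.
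\end{thm}

\noindent
For the systems studied in \cite{BCSV}, SSM implies $\lambda(\Beo)=\Omega(1)$ (see Fact~\ref{fact:bcsv}), so the bound is $O(k)$. In particular, scanning the parts of an arbitrary partition of $V$, in an arbitrary order, has relaxation time $O(1)$.

The closest earlier tool is the detectability lemma \cite{AALV,AAV}, a form of which underlies the variance bound in \cite{BR}. It loses a factor $g^2$, where $g$ is the number of updates with which a given update fails to commute. This gives $O(k^2)$ for single sites, while for large blocks $g$ can grow with $n$ even if $k=1$. The general comparison of Gaitonde and Mossel \cite{GM} allows repetitions, but its loss grows with the number of updates needed to cover $V$.

Our main result is that the answer to the question is negative, and that the factor $k$ is essentially the truth.

\begin{thm}\label{thm:lower}
For every $d\ge2$ there is a translation-invariant, permissive, nearest-neighbor spin system on $\Z^d$ with SSM, and a constant $c>0$, such that the following hold on every sufficiently large $n$-vertex cube, with any boundary condition.
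\begin{enumerate}
\item[(i)] $\lambda(\Beo)=\Omega(1)$, and the systematic scan in any order has relaxation time $O(1)$ and mixing time $O(\log n)$.
\item[(ii)] Let $2\le k\le\exp(cn^{1/d})$. Into the systematic scan in any order one can insert single-site updates, confined to $O(\log k)$ vertices, so that the resulting sweep has multiplicity at most $k$, and its relaxation time and mixing time are both at least $ck/(\log k)^{14}$.
\end{enumerate}
The system has finitely many spins, hard constraints, and a direction-dependent edge potential.
\end{thm}

\noindent
Taking $k$ to be a small multiple of $n/\log n$, or as large as allowed, gives the following.

\begin{cor}\label{cor}
In this system, inserting at most $n$ single-site updates into a systematic scan can raise its mixing time from $O(\log n)$ to $\Omega(n/(\log n)^{15})$ sweeps. With no limit on the number of insertions, it can be raised to $\exp(\Omega(n^{1/d}))$ sweeps.
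\end{cor}

This should be contrasted with the censoring inequality of Peres and Winkler \cite{PW}: in a monotone system started from its maximal configuration, inserting updates never increases the final distance to equilibrium. Holroyd \cite{Hol} showed that the inequality fails for colorings of a triangle. His examples have bounded size and do not address the order of the mixing time. The scan order is known to affect the mixing time by polynomial factors in some models with non-local interactions \cite{HDMR}. Corollary~\ref{cor} shows that censoring can fail by a superpolynomial factor on a lattice, in a system for which every ordinary scan mixes in logarithmic time.

We stress the scope of Theorem~\ref{thm:lower}. Permissive hard constraints are allowed in \cite{BCSV}, but the edge potential there is symmetric and the same in all directions. We do not know whether the dependence on $k$ can be removed for such systems, or for systems without hard constraints.

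Section~\ref{sec:background} fixes notation and collects some elementary tools. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. In Section~\ref{sec:system} we construct the system of Theorem~\ref{thm:lower} and prove part (i). Part (ii) is proved in Section~\ref{sec:slow}.

\subsection{Overview of Techniques}

An update brings a vertex into equilibrium with its neighbors, and later updates of those neighbors disturb it. The detectability lemma adds up these disturbances over the vertices. This overcounts when a single large block disturbs many vertices at once. For Theorem~\ref{thm:upper} we expand a function in the joint eigenspaces of the updates at the even (or odd) vertices. We then weight each component by the \emph{maximum}, rather than the sum, of priorities attached to its vertices. Each block is then charged only once.

For Theorem~\ref{thm:lower} we cannot use an observable that every update conserves, since the ordinary scan mixes. We use a moving observable instead. If a unit vector is projected successively onto $M$ lines, each at angle $1/M$ from the previous one, it turns through a constant angle and loses only $O(1/M)$ of its length. This is the Zeno effect \cite{MS}. Related effects are used to construct divergent products of projections \cite{KM} and of conditional expectations \cite{Kom}. The difficulty here is that an angle of $2^{-N}$ must be produced from one fixed finite set of local rules.

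Our system contains independent integer \emph{counters}, and each single-site update changes a few of them subject to linear conservation laws. For suitable weights $w$, repeatedly updating a suitable set of vertices forgets everything about the counters $x$ in a region except $\ip{w}{x}$ modulo $1$. Some counters have weights $2^{-j}$ and act as binary digits. Others have weights $\dist(\alpha,2^{-j}\Z)$, the terms of Takagi's series. These vary continuously with $\alpha$, yet consecutive ones always satisfy one of only two linear relations. By varying $\alpha$ we slowly remove the weight from the counters that a given vertex would disturb. We then update that vertex harmlessly and put the weight back.

\section{Background}\label{sec:background}

\subsection{Spin systems and spatial mixing}

A nearest-neighbor spin system consists of a finite set of spins, a vertex potential $W$, and edge potentials $U_1,\dots,U_d$ with values in $\R\cup\{-\infty\}$. An edge from $v$ to its successor $v'$ in direction $i$ contributes $U_i(\sigma(v),\sigma(v'))$. The value $-\infty$ is a \emph{hard constraint}. We call the system \emph{isotropic} if all the $U_i$ are equal and symmetric.

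For $A\subset\Z^d$ let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$. A \emph{boundary condition} $\psi$ for a finite set $V$ assigns spins to all of $\partial V$. The Gibbs measure $\mu=\mu^\psi$ gives each configuration on $V$ probability proportional to the exponential of the sum of the potentials of the vertices and edges meeting $V$. The system is \emph{permissive} if for every $V$ and $\psi$ some configuration has positive weight. All chains run on the support of $\mu$.

\begin{dfn}
A system has SSM if there are $a,b>0$ with the following property. For every cube $V$, every $B\subset V$, and every two boundary conditions that differ only at $u\in\partial V$, the two marginals on $B$ are within total variation distance $b\exp(-a\dist(u,B))$.
\end{dfn}

\begin{fact}[{\cite[Lemma 5.1]{BCSV}}]\label{fact:bcsv}
Consider an isotropic system that either has no hard constraints, or is permissive and has irreducible single-site dynamics in every box with every boundary condition. Then SSM implies $\lambda(\Beo)=\Omega(1)$ on cubes.
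\end{fact}

\subsection{Sweeps and analytic tools}

Functions may be complex-valued, and norms and inner products of functions are those of $L_2(\mu)$. The heat-bath operator $K_A$ is conditional expectation given the spins outside $A$. It is an orthogonal projection, and we write $\E_A(f)=\|f-K_Af\|^2$. If $v\in A$ then $K_vK_A=K_A$. If $v\notin A\cup\partial A$ then $K_v$ and $K_A$ commute. With $V_{\rm e}$ and $V_{\rm o}$ the even and odd vertices, $\lambda(\Beo)$ is the best constant in
\begin{equation}\label{eq:eo}
\lambda(\Beo)\Var(f)\le\tfrac12\big(\E_{V_{\rm e}}(f)+\E_{V_{\rm o}}(f)\big).
\end{equation}
If $f_i=K_{A_i}f_{i-1}$ for $1\le i\le r$, then by Pythagoras' theorem
\begin{equation}\label{eq:loss}
\sum_{i=1}^r\|f_i-f_{i-1}\|^2=\|f_0\|^2-\|f_r\|^2 .
\end{equation}

The transition matrix of a sweep is $S=K_{A_1}\cdots K_{A_r}$. Let $\|S\|_0$ be its norm on functions of mean zero. As in \cite{BCSV}, the \emph{relaxation time} is defined through the multiplicative reversibilization, which amounts to $\trel=1/(1-\|S\|_0)$. The \emph{mixing time} $\tmix$ is the number of sweeps needed to come within total variation distance $1/4$ of $\mu$ from every initial state.

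\begin{fact}\label{fact:test}
If $|f|\equiv1$, $\mu(f)=0$ and $\|Sf-f\|\le\delta$, then $\trel\ge1/\delta$ and $\tmix\ge1/(2\delta)$.
\end{fact}

\begin{proof}
We have $\|S^tf\|\ge1-t\delta$ for all $t$. Taking $t=1$ gives the first claim. For $t=\tmix$ we have $|S^tf|\le1/2$ everywhere, which gives the second.
\end{proof}

\subsection{Paths in a box}

Let $X=\prod_c\{0,\dots,L_c-1\}$ be a finite box. For an integer vector $u$ and a function $g$ on $X$, put
\[
\D_u(g)=\frac1{|X|}\sum_{x:\;x,\,x+u\in X}|g(x+u)-g(x)|^2 .
\]
Call integer vectors $u_1,\dots,u_\ell$ a \emph{chain} if non-consecutive ones have disjoint supports, and the supports of $u_i$ and $u_{i+1}$ share at most one coordinate $c$, at which $|u_i(c)|+|u_{i+1}(c)|\le L_c$. The next lemma adapts a standard path construction for exclusion processes \cite{DS93}.

\begin{lemma}\label{lem:chain}
Let $u$ be the sum of a chain $u_1,\dots,u_\ell$. If $x$ and $x+u$ lie in $X$, then the $u_i$ can be added to $x$, in some order, without leaving $X$. Moreover, $\D_u(g)\le\ell^4\max_i\D_{u_i}(g)$.
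\end{lemma}

\begin{proof}
Call $i<\ell$ \emph{blocked} if $u_i$ and $u_{i+1}$ share a coordinate $c$ and $x(c)+u_i(c)$ is out of range. In that case $u_i(c)$ and $u_{i+1}(c)$ have opposite signs. Also $x(c)+u_{i+1}(c)$ is in range, since otherwise $|u_i(c)|+|u_{i+1}(c)|>L_c$.

Split $\{1,\dots,\ell\}$ into intervals by cutting after each unblocked index. Process the intervals from left to right, and each interval from right to left. Then $u_{i+1}$ precedes $u_i$ exactly when $i$ is blocked, so every coordinate stays in range.

When $u_i$ is added, the indices already used form a set $[1,a-1]\cup[i+1,b]$. Given $i$ and the current point, there are thus at most $\ell^2$ possibilities for $x$. Cauchy--Schwarz along the path gives $\D_u(g)\le\ell\cdot\ell^2\sum_i\D_{u_i}(g)$.
\end{proof}

\section{SSM and sweeps of bounded multiplicity}\label{sec:upper}

Fix a sweep $A_1,\dots,A_r$ and a function $f_0$, and let $f_i=K_{A_i}f_{i-1}$, so that $f_r=S^*f_0$. Theorem~\ref{thm:upper} follows from an estimate in which the sizes of the blocks play no role.

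\begin{lemma}\label{lem:detect}
Let $U\subset V$ be an independent set and let $m\ge1$. Suppose each $v\in U$ lies in $\partial A_i$ for at most $m$ indices $i$. Then
\[
\E_U(f_r)\le \mathrm{e}\,m\,\big(\|f_0\|^2-\|f_r\|^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu(f_0)=0$. Lemma~\ref{lem:detect} applies to $V_{\rm e}$ and $V_{\rm o}$ with $m=2dk$. By \eqref{eq:eo},
\[
\|f_r\|^2\le M\big(\|f_0\|^2-\|f_r\|^2\big),\qquad M=2\mathrm{e}dk/\lambda(\Beo).
\]
Hence $\|S\|_0^2\le1-1/(1+M)$, and $\trel\le2+2M\le13dk/\lambda(\Beo)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
The operators $K_v$, $v\in U$, commute. So the operators
\[
P_J=\prod_{v\in J}(I-K_v)\prod_{v\in U\setminus J}K_v,\qquad J\subset U,
\]
are mutually orthogonal projections with sum $I$, and $P_\emptyset=K_U$. For a real function $\varphi$ on subsets of $U$, write $[\varphi]=\sum_J\varphi(J)P_J$.

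Let $\theta=m/(m+1)$. Define priorities on $U$ by $p_0\equiv0$ and
\[
p_i(v)=\begin{cases}1&v\in A_i,\\ \theta\,p_{i-1}(v)&v\in\partial A_i,\\ p_{i-1}(v)&\text{otherwise.}\end{cases}
\]
Extend them to sets by $p_i(J)=\max_{v\in J}p_i(v)$, with $p_i(\emptyset)=0$, and put $\Phi_i=\ip{f_i}{[p_i]f_i}$. Then $\Phi_0=0$. Since the blocks cover $V$, we have $p_r(v)\ge\theta^m\ge1/\mathrm{e}$ for all $v\in U$, and so $\E_U(f_r)\le\mathrm{e}\,\Phi_r$. By \eqref{eq:loss} it suffices to prove
\begin{equation}\label{eq:step}
\Phi_i\le\Phi_{i-1}+m\|f_i-f_{i-1}\|^2 .
\end{equation}

Write $A=A_i$ and set
\[
a(J)=p_{i-1}\big(J\setminus(A\cup\partial A)\big),\qquad b(J)=p_{i-1}(J\cap\partial A),\qquad h=\max(b-a,0).
\]
For every $J$ we have $a(J)+h(J)\le p_{i-1}(J)$. If $J$ meets $A$, then $P_Jf_i=0$. Otherwise
\[
p_i(J)=\max(a(J),\theta b(J))\le a(J)+\theta h(J).
\]
Therefore $\Phi_i\le\ip{f_i}{[a]f_i}+\theta\ip{f_i}{[h]f_i}$.

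The operator $[a]$ is positive semidefinite and is a polynomial in the $K_v$ with $v\notin A\cup\partial A$. It thus commutes with $K_A$, which gives $\ip{f_i}{[a]f_i}\le\ip{f_{i-1}}{[a]f_{i-1}}$. Next, $0\le[h]\le I$. The triangle inequality and $(s+t)^2\le(1+\frac1m)s^2+(1+m)t^2$ give
\[
\theta\ip{f_i}{[h]f_i}\le\ip{f_{i-1}}{[h]f_{i-1}}+m\|f_i-f_{i-1}\|^2 .
\]
Adding the last two bounds proves \eqref{eq:step}.
\end{proof}

\section{A spin system with SSM and local conservation laws}\label{sec:system}

We first build a periodic system on $\Z^2$. From here on, $C$ and all implicit constants depend only on $d$.

\subsection{Counters and moves}

A \emph{counter} $c$ has a modulus $q_c$ and a size $L_c$, with $2\le L_c\le q_c$. Let $e_c$ be its unit vector. A \emph{move} is a finitely supported integer vector $u$ indexed by counters. Each move is located at a vertex and carries a variable $t_u$, which is an integer modulo the order of $u$ in $\prod_c\Z_{q_c}$. The spin at a vertex is the list of the variables of its moves. The \emph{reading} of a counter is
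\[
x(c)=\sum_ut_u\,u(c)\bmod q_c\ \in\{0,\dots,q_c-1\}.
\]
The only interactions are the hard constraints $x(c)<L_c$.

Each counter will sit at a vertex or on an edge, and will be involved only in moves located at that vertex or at the ends of that edge. We discard the spin values that violate a constraint sitting at a vertex. What remains is a nearest-neighbor system.

For a vertex $v$, consider the counters involved in its moves. Let $X_v$ be the box of their allowed readings. Let $\Lambda_v$ be the integer lattice generated by the moves at $v$, and let $H_v$ be its image in the product of the groups $\Z_{q_c}$ of these counters.

\begin{dfn}
The vertex $v$ is \emph{tight} if every coset of $H_v$ meets $X_v$, and any two points of $X_v$ in the same coset differ by an element of $\Lambda_v$.
\end{dfn}

The first condition says that, whatever the other spins are, some spin at $v$ satisfies all the constraints involving $v$. The second says that an update never wraps around a modulus. The variables at $v$ map homomorphically onto $H_v$, so all fibers of this map have the same size. This gives the following.

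\begin{fact}\label{fact:update}
A heat-bath update at a tight vertex $v$ replaces the readings $x$ of its counters by a uniformly random point of $(x+\Lambda_v)\cap X_v$.
\end{fact}

\subsection{The construction}

Counters are grouped into \emph{channels}. There are seven types of channel, with the following parameters.
\[
\begin{array}{c|ccccccc}
\text{type}&1&2&3&4&5&6&7\\\hline
q&15&15&30&20&70&84&12\\
L&6&10&6&5&6&9&4
\end{array}
\]
Any two consecutive types satisfy
\begin{equation}\label{eq:gcd}
\gcd(q,q')=L+L'-1 .
\end{equation}
All counters in a channel have the modulus $q$ of its type. A \emph{cell} consists of seven channels, one of each type. For every $j\in\Z$ there is a \emph{level} $j$, consisting of four \emph{digit} cells and one \emph{tent} cell.

A \emph{gate pattern} for levels $j,j+1$ is a choice, among the channels of these two levels, of either two channels of consecutive types or three channels of types $1,4,7$, together with a sign for each. The chosen channels may lie in the same cell or in different cells.

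We lay these objects out on the strip $\Z\times\{-1,0,1\}$, whose middle row is called the \emph{bus}. The columns are divided into consecutive \emph{segments} of a common length $P$, all arranged in the same way. From left to right, segment $j$ contains:
\begin{itemize}
\item one \emph{end column} for each channel of level $j+1$;
\item one \emph{gate column} for each gate pattern for levels $j,j+1$;
\item one \emph{end column} for each channel of level $j$.
\end{itemize}
Each channel runs along the bus from its first end column to its second. It spans at most $2P$ columns, including all gate columns whose pattern uses it. The counters and moves are as follows.
\begin{enumerate}
\item \emph{Gates.} In a gate column, the edge from the bus to the top vertex has one counter for each channel in the pattern, with the size $L$ of that channel's type. The top vertex, called a gate, has one move, whose entries on these counters are the signs of the pattern. The bottom vertex has no moves.
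\item \emph{Taps.} In an end column of a channel, each of the two vertical edges has one counter $c$ of that channel, of size $2$. The outer endpoint of the edge, called a tap, has the single move $e_c$.
\item \emph{The bus.} A channel has one counter of size $2$ on each bus edge along its run, and one counter at each bus vertex along its run. Let $c_0$ be its counter at a bus vertex $v$, and let $c_1,\dots,c_s$ be its counters on the edges at $v$. Then $v$ has the \emph{transfer} moves $e_{c_i}-e_{c_0}$. The size of $c_0$ is defined by
\begin{equation}\label{eq:bus}
\sum_{i=0}^s(L_{c_i}-1)=q-1 .
\end{equation}
By the table, this size is at least $4$.
\end{enumerate}

Tile $\Z^2$ by non-interacting copies of the strip. For $d>2$, fill $\Z^d$ with non-interacting copies of this plane. The resulting system is periodic, with $3P$ translates.

To make it translation-invariant, take the product of all these translates, which we call \emph{layers}. Every vertex now occupies each of the $3P$ positions of the period in exactly one layer. Index the components of its spin by these positions. The set of spins is then the same at all vertices, and the constraint on an edge depends only on its direction. This is the system of Theorem~\ref{thm:lower}. Its Gibbs measure and its heat-bath updates are products over the layers.

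\begin{lemma}\label{lem:tight}
In each layer every vertex is tight. The system is permissive.
\end{lemma}

\begin{lemma}\label{lem:static}
The system has SSM. Let $V$ be a cube of side at least $2P$, with any boundary condition. The counters involved in the moves of bus vertices of $V$ have independent uniform readings. Moreover, for every real function $g$,
\begin{equation}\label{eq:lsi}
\Var(g)\le C\sum_{v\in V}\E_v(g),\qquad \Ent(g^2)\le C\sum_{v\in V}\E_v(g),
\end{equation}
where $\Ent(f)=\mu(f\log f)-\mu(f)\log\mu(f)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

By \cite[Theorem 1.2]{BR}, the first inequality in \eqref{eq:lsi} implies that every systematic scan satisfies $\|S\|_0^2\le1-1/(1+4d^2C)$. (That theorem requires only this inequality and that updates at non-adjacent vertices commute.) This gives $\trel=O(1)$. Any two orthogonal projections satisfy $\|Q+Q'\|\le1+\|QQ'\|$, so also
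\[
\lambda(\Beo)\ge\tfrac12\big(1-\|K_{V_{\rm e}}K_{V_{\rm o}}\|_0\big)=\Omega(1).
\]

The mixing time theorem of \cite{BR} assumes irreducibility under every pinning, which our system does not have. We instead apply the argument of \cite{AAV,BR} to square roots. Let $v_1,\dots,v_n$ be the order, let $f_0$ be a probability density with respect to $\mu$, and put $f_i=K_{v_i}f_{i-1}$ and $g_i=\sqrt{f_i}$. The maps $T_vg=(K_vg^2)^{1/2}$ are $1$-Lipschitz in $L_2(\mu)$, and they commute at non-adjacent vertices.

Consider $a_i(v)=\|g_i-T_vg_i\|$. It vanishes when $v_i=v$. It does not increase when $v_i$ is not adjacent to $v$, and otherwise it increases by at most $2\|g_i-g_{i-1}\|$. Since $T_vg_n$ does not depend on the spin at $v$, we have $\E_v(g_n)\le a_n(v)^2$. Hence
\[
\Ent(f_n)\le C\sum_va_n(v)^2\le16d^2C\sum_i\|g_i-g_{i-1}\|^2\le16d^2C\big(\Ent(f_0)-\Ent(f_n)\big).
\]
The last step is the bound of Hellinger distance by relative entropy:
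\[
\|g_i-g_{i-1}\|^2\le\mu\big(f_{i-1}\log(f_{i-1}/f_i)\big)=\Ent(f_{i-1})-\Ent(f_i).
\]
So each scan contracts relative entropy by a constant factor. As $\mu$ is uniform on its support, the initial entropy is $O(n)$. Pinsker's inequality gives $\tmix=O(\log n)$. \qed

\subsection{Proofs of Lemmas \ref{lem:tight} and \ref{lem:static}}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Taps are clearly tight. At a bus vertex the channels can be treated separately. For one channel, $\Lambda_v$ consists of the vectors with sum zero, and the cosets of $H_v$ are indexed by the sum modulo $q$. By \eqref{eq:bus} the sum ranges over $\{0,\dots,q-1\}$ on the box. So bus vertices are tight.

For a gate, we may assume that all signs are positive, by replacing $x(c)$ with $L_c-1-x(c)$ where necessary. For two channels, the cosets are indexed by $x_1-x_2$ modulo $\gcd(q,q')$. On the box, this difference takes $L+L'-1$ consecutive values. Tightness follows from \eqref{eq:gcd}.

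For three channels, $H_v$ is generated by $(1,1,1)$ in $\Z_{15}\times\Z_{20}\times\Z_{12}$. It has order $60$ and index $60$. The box has sides $6,5,4$, so it meets $6\cdot5\cdot4-5\cdot4\cdot3=60$ lattice lines in direction $(1,1,1)$. It suffices to show that these lines lie in distinct cosets. Let $u$ be the difference of two points of the box in the same coset. Then $u_1-u_2$, $u_2-u_3$ and $u_1-u_3$ are divisible by $5$, $4$ and $3$, and are at most $9$, $7$ and $8$ in absolute value, respectively. Thus
\[
u_1-u_2\in\{0,\pm5\},\qquad u_2-u_3\in\{0,\pm4\},\qquad u_1-u_3\in\{0,\pm3,\pm6\}.
\]
The third number is the sum of the first two, which forces all three to vanish. So the two points lie on the same line. (This is an instance of the lattice tiling by notched boxes; see \cite{Stein}.)

Finally, take any finite set and boundary condition, and start from an arbitrary configuration. Visit each vertex once and choose its spin to satisfy all constraints involving it. This affects no other constraint, so the final configuration is valid.
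\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $V$ have side at least $2P$, and consider one strip of one layer. If $V$ misses its bus, then the vertices of the strip in $V$ are independent, and we use their spins as coordinates. Otherwise $V$ contains an interval of the bus and, in the same columns, at least one of the two outer rows.

A channel whose run meets this interval has an end column in it, and hence a tap in $V$. Choose one such tap. Call its move, together with the transfers of the channel located in $V$, the \emph{basic} moves of the channel. These transfers are the edges of a tree, whose nodes are all the counters of the channel involved in moves in $V$. The basic moves therefore form an integer basis for these counters. So, once all other variables are fixed, the basic variables correspond bijectively to the readings modulo $q$.

It follows that valid configurations are parametrized by the allowed readings together with the non-basic variables, which are unrestricted. Under $\mu$ these coordinates are independent and uniform.

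If the boundary condition changes at $u$, couple the two measures by giving the coordinates the same values. The only spins affected are the basic variables of channels involved in moves at $u$, and possibly an independent vertex adjacent to $u$, which we couple arbitrarily. All of these are within bounded distance of $u$. Cubes of side less than $2P$ are handled by enlarging $b$. This proves SSM.

A product of uniform measures on sets of bounded size satisfies both inequalities in \eqref{eq:lsi}, with resampling of coordinates in place of resampling of spins \cite{DS96}. By the usual path comparison \cite{DS93}, it remains to realize any change of one coordinate by a bounded number of valid single-site changes within bounded distance. Such paths automatically have bounded congestion.

To change one reading by $\pm1$, use the chosen tap and the transfers along the tree path from it to that counter. With suitable signs these form a chain, and Lemma~\ref{lem:chain} orders them validly. To change a non-basic variable by $1$, first adjust the readings of its counters so that its move is allowed, then apply the move, and then restore the readings.
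\end{proof}

\section{SSM and slow sweeps}\label{sec:slow}

Fix $N\ge2$, and suppose that $V$ has side at least $(N+1)P$. Then some strip of some layer has its segments $0,\dots,N$ inside $V$. We work with functions of the readings of levels $1,\dots,N$ of this strip. By Lemma~\ref{lem:static} these readings form a uniform point $x$ of a box $X$ with $O(N)$ coordinates.

\subsection{Conserved quantities}

A \emph{weighting} $w$ assigns a real number to each cell of levels $1,\dots,N$, and zero to all other cells. Each counter inherits the weight of its cell. Put
\[
y_w=\ip{w}{x}\bmod1,\qquad f_w=\exp(2\pi\mathrm{i}\,y_w).
\]
A vertex is \emph{neutral} for $w$ if $\ip{w}{u}\in\Z$ for each of its moves $u$. Bus vertices are always neutral. By Fact~\ref{fact:update}, an update at a neutral vertex fixes every function of $y_w$.

Let $\mathcal N_w$ consist of the bus vertices of segments $0,\dots,N$, and the neutral gates and taps that involve only levels $1,\dots,N$. It has $O(N)$ elements, and their updates preserve $L_2(X)$. Let $R_w$ be the product of these updates in any order. Let $\Pi_w$ be conditional expectation given $y_w$.

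\begin{dfn}
A weighting is \emph{admissible} if there are a digit cell (the \emph{moving cell}), at some level $j_0$, and a number $\alpha\in2^{-N}\Z\cap[0,2^{-j_0}]$ such that:
\begin{enumerate}
\item the moving cell has weight $\alpha$;
\item the tent cell of level $j$ has weight $\dist(\alpha,2^{-j}\Z)$ if $j\ge j_0$, and weight $0$ otherwise;
\item at each level $j$, the digit cells other than the moving cell have weight $0$ or $2^{-j}$, and at least one of them has weight $2^{-j}$.
\end{enumerate}
Two admissible weightings are \emph{adjacent} if one is obtained from the other by changing $\alpha$ by $2^{-N}$, with the same moving cell and the same weights on the other digit cells.
\end{dfn}

For an admissible $w$, choose at each level $j$ a non-moving digit cell of weight $2^{-j}$, and in it a counter $\rho_j$ of size $6$. We call $\rho_1,\dots,\rho_N$ the \emph{register}. Let $b_j$ be the parity of $x(\rho_j)$, and let
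\[
z=x-\sum_jb_je_{\rho_j}.
\]
For fixed $z$, the map from $(b_1,\dots,b_N)$ to $y_w=\ip{w}{z}+\sum_j2^{-j}b_j$ is a bijection onto $2^{-N}\Z/\Z$. This proves the following.

\begin{fact}\label{fact:coordinates}
The pair $(y_w,z)$ determines $x$. The variable $y_w$ is uniform on $2^{-N}\Z/\Z$ and independent of $z$, and the coordinates of $z$ are independent and uniform on their ranges.
\end{fact}

The next two lemmas say that adjacent weightings give nearly parallel functions, and that $\Pi_w$ can be implemented by a modest number of single-site updates.

\begin{lemma}\label{lem:angle}
If $w,w'$ are adjacent, then $\Pi_{w'}f_w=\gamma f_{w'}$ and $\Pi_wf_{w'}=\bar\gamma f_w$ for a number $\gamma$ with $0\le1-|\gamma|^2\le CN4^{-N}$.
\end{lemma}

\begin{lemma}\label{lem:project}
There is an integer $m=O(N^{13})$ such that $\|R_w^m-\Pi_w\|\le4^{-N}$ on $L_2(X)$ for every admissible $w$.
\end{lemma}

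\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $w_0$ give weight $2^{-j}$ to all digit cells of level $j$, and weight $0$ to all tent cells. Put $f=f_{w_0}$. Then $|f|\equiv1$, and $\mu(f)=0$ by Fact~\ref{fact:coordinates}. For each vertex $v$ we construct a product $S_v$ of single-site updates that includes $K_v$ and nearly fixes $f$.

If $v$ is neutral for $w_0$, take $S_v=K_v$, which fixes $f$. Otherwise $v$ is a gate or a tap, and it involves at most three digit cells of levels $1,\dots,N$. Take these in turn as the moving cell, and lower $\alpha$ from $2^{-j_0}$ to $0$ in steps of $2^{-N}$. At both ends of this range all tent weights vanish, so we can pass from one moving cell to the next. There are four digit cells per level, so one of them always keeps its weight.

We obtain admissible weightings $w_0,w_1,\dots,w_\ell$, each adjacent to the next, where $\ell=\ell(v)$. All counters of $v$ have weight zero in $w_\ell$, so $K_vf_{w_\ell}=f_{w_\ell}$. Define
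\[
S_v=R_{w_0}^m\cdots R_{w_{\ell-1}}^m\;K_v\;R_{w_\ell}^m\cdots R_{w_1}^m .
\]
By Lemmas~\ref{lem:angle} and~\ref{lem:project}, each factor $R^m_{w_i}$ maps the preceding function $f_{w_{i\pm1}}$ to a multiple of $f_{w_i}$, up to an error of norm at most $4^{-N}$. The multipliers come in conjugate pairs $\gamma_i,\bar\gamma_i$. All the operators are contractions, so the errors add:
\[
\|S_vf-f\|\le2\ell\,4^{-N}+\Big(1-\prod_{i=1}^\ell|\gamma_i|^2\Big)\le C\ell N4^{-N}.
\]
A digit cell of level $j$ is involved in $O(1)$ gates and taps, and lowering its weight takes $2^{N-j}$ steps. Hence $\sum_v\ell(v)=O(2^N)$.

Now let $v_1,\dots,v_n$ be the given order, and let $S=S_{v_1}\cdots S_{v_n}$. This sweep is the given scan with extra updates inserted at $O(N)$ vertices. Its multiplicity is at most $1+2m\sum_v\ell(v)\le C_02^NN^{13}$ for a constant $C_0$. Furthermore,
\[
\|Sf-f\|\le\sum_v\|S_vf-f\|\le CN2^{-N}.
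\]
By Fact~\ref{fact:test}, its relaxation time and mixing time are $\Omega(2^N/N)$.

For large $k$, take the largest $N$ with $C_02^NN^{13}\le k$. Then $N\le\log_2k$ and $2^N/N=\Omega(k/(\log k)^{14})$. If $c$ is small, the hypothesis $k\le\exp(cn^{1/d})$ ensures that the side of $V$ is at least $(N+1)P$. For bounded $k$, the claim holds with no insertions after decreasing $c$. \qed

\subsection{Proofs of Lemmas \ref{lem:angle} and \ref{lem:project}}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Choose the same register for $w$ and $w'$. Then $Z=\ip{w-w'}{x}$ is a function of $z$, so it is independent of $y_w$ and also of $y_{w'}$. Since $f_w=f_{w'}\exp(2\pi\mathrm{i}Z)$, both identities hold with $\gamma=\mu(\exp(2\pi\mathrm{i}Z))$.

Each of the $O(N)$ entries of $w-w'$ has absolute value at most $2^{-N}$, and the readings are independent and bounded. If $Z'$ is an independent copy of $Z$, then
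\[
1-|\gamma|^2=\mathrm{E}\big[1-\cos2\pi(Z-Z')\big]\le4\pi^2\Var(Z)\le CN4^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:project}]
For $g\in L_2(X)$ let $\E(g)=\sum_{v\in\mathcal N_w}\E_v(g)$. The first three steps prove the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|g-\Pi_wg\|^2\le CN^{10}\E(g).
\end{equation}

\medskip\noindent\textbf{Step 1: local changes.}
Call an integer vector $u$ \emph{short} if it is supported in two consecutive levels among $1,\dots,N$, and satisfies $\|u\|_1\le3$ and $\ip{w}{u}\in\Z$. We claim that
\begin{equation}\label{eq:short}
\D_u(g)\le C\E(g)\qquad\text{for every short }u.
\end{equation}

The \emph{content} of a cell is the sum of its readings. Within a cell, the transfers and the two-channel gates with opposite signs each shift one unit between two counters. These moves are located in $\mathcal N_w$, and they connect all the counters of the cell. By Lemma~\ref{lem:chain}, they can carry a unit from any nonempty counter of the cell to any counter that is not full. So they connect any two states of the cell with the same content.

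Suppose $x,x+u\in X$. Let $s\le3$ be the sum over cells of the absolute change in content caused by $u$. If $s>0$, the same changes in content are produced by a vector $u'$ with $s$ nonzero entries, which is, up to sign, the move of a tap ($s=1$) or of a gate ($s=2,3$). That vertex is in $\mathcal N_w$, since $\ip{w}{u'}=\ip{w}{u}$. Within each cell the entries of $u'$ have the same sign. As $x+u\in X$, each cell has enough content, or enough room, to be rearranged so that $u'$ can be added.

We can therefore go from $x$ to $x+u$ by rearranging cells, adding $u'$ if $s>0$, and rearranging again. Only two levels change, so these paths have bounded length and congestion. By Fact~\ref{fact:update}, each step is a transition of some $K_v$, $v\in\mathcal N_w$, with probability bounded below. This proves \eqref{eq:short}.

\medskip\noindent\textbf{Step 2: carries.}
Regard $g$ as a function of $(y,z)$, where $y=y_w$. For a vector $u$ whose entries on the register are even, let $\Gamma_u(g)$ be the mean of $|g(y,z+u)-g(y,z)|^2$, counting only those $z$ for which $z+u$ is in range. Note that $\Gamma_{-u}=\Gamma_u$. We claim that
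\begin{equation}\label{eq:carry}
\Gamma_u(g)\le CN^5\E(g)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $u=2e_{\rho_{j+1}}$, where $0\le j<N$;
\item[(b)] $u$ is supported on non-register counters of levels $j-1$ and $j$, with $\|u\|_1\le2$ and $\ip{w}{u}\in\{0,2^{-j}\}$.
\end{enumerate}

If $\ip{w}{u}\in\Z$, then the bits do not change and $u$ is short, so \eqref{eq:short} applies. Otherwise $\ip{w}{u}=2^{-j}$ with $j\ge1$. To keep $y$ fixed, the binary number $\sum_l2^{-l}b_l$ must decrease by $2^{-j}$ modulo $1$. Let $i$ be the largest index at most $j$ with $b_i=1$. If there is none, put $i=0$, and set $e_{\rho_0}=0$. Then $x$ changes by
\[
u-e_{\rho_i}+\sum_{l=i+1}^je_{\rho_l}
=(u-e_{\rho_j})+\sum_{l=i+1}^j\big(2e_{\rho_l}-e_{\rho_{l-1}}\big).
\]
With the last sum taken in decreasing order of $l$, the right side is a chain of at most $N+1$ short vectors. Lemma~\ref{lem:chain} and \eqref{eq:short} bound the contribution of each value of $i$ by $CN^4\E(g)$. Summing over $i$ gives \eqref{eq:carry}.

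\medskip\noindent\textbf{Step 3: the tent cells.}
Condition on $y$ and apply the Poincar\'e inequality for the product measure of $z$. This gives
\begin{equation}\label{eq:product}
\|g-\Pi_wg\|^2\le C\sum_j\Gamma_{2e_{\rho_j}}(g)+C\sum_c\Gamma_{e_c}(g),
\end{equation}
where $c$ ranges over the non-register counters. Step 2 covers every term, except those for which $c$ lies in the moving cell or in a tent cell of level at least $j_0$.

List the moving cell, followed by the tent cells of levels $j_0,\dots,N$. Consider the tent cell of level $j$, and let $\beta$ be the weight of its predecessor in the list. Then $0\le\beta\le2^{-j}$ and $\beta\equiv\pm\alpha$ modulo $2^{-j}$. So the weight of this tent cell is $\min(\beta,2^{-j}-\beta)$. Thus the two weights are either equal or add up to $2^{-j}$. The last cell of the list has weight $0$.

Given $c=c_0$ in one of these cells, choose counters $c_1,\dots,c_s$, one in each later cell of the list. For each $i$, one of the two vectors $e_{c_{i-1}}\pm e_{c_i}$ is of type (b), and so is $e_{c_s}$. With suitable overall signs, these vectors form a chain whose sum is $e_{c_0}$. Apply Lemma~\ref{lem:chain} to the non-register coordinates of $z$, with $y$ and the other coordinates fixed. Together with \eqref{eq:carry}, this gives $\Gamma_{e_c}(g)\le CN^9\E(g)$. There are $O(N)$ terms in \eqref{eq:product}, so \eqref{eq:poincare} follows.

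\medskip\noindent\textbf{Step 4: iteration.}
Let $r=|\mathcal N_w|=O(N)$, and let $g=g_0,g_1,\dots,g_r=R_wg$ be the successive projections in $R_w$. If the $i$th projection is $K_v$, then $g_i$ lies in its range. So by \eqref{eq:loss},
\[
\E_v(g)\le\|g-g_i\|^2\le r\big(\|g\|^2-\|R_wg\|^2\big).
\]
Sum over $v$ and use \eqref{eq:poincare}. Whenever $\Pi_wg=0$, we get
\[
\|R_wg\|^2\le\Big(1-\frac1{CN^{12}}\Big)\|g\|^2 .
\]
Each factor of $R_w$ fixes the functions of $y$ and, being self-adjoint, preserves their orthogonal complement. Hence $\|R_w^m-\Pi_w\|\le4^{-N}$ for some $m=O(N^{13})$.
\end{proof}

\begin{remark}
The hard constraints are used in Fact~\ref{fact:update}, which makes $y_w$ exactly conserved by neutral updates. With finite penalties in their place, each update would have a fixed positive chance of wrapping around a modulus, and the argument would not extend to arbitrarily large $N$. It remains open whether a fixed system with SSM and no hard constraints can have sweeps of unbounded relaxation time.
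\end{remark}

\end{document}
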